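\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{clr}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\HH}{\mathcal H}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Stab}{\mathcal S}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Regularity of the Value Function at All Positive Times along Optimal Trajectories of Norm-Constrained Fisher and Schl\"ogl Type Stabilization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Infinite horizon optimal stabilization of heat equations with a quadratic or cubic nonlinearity is studied in dimension at most three, under a norm constraint on the controls. In dimensions two and three a cubic term is assumed to be dissipative. The controls act on the whole domain, or on a subdomain whose boundary has a real analytic piece inside the domain. For every stabilizable initial state in $L^2(\Omega)$, every globally optimal trajectory is shown to lie, at all positive times, in an open set on which the value function has a locally Lipschitz gradient. No smallness or second order condition is assumed. Consequently the Hamilton-Jacobi-Bellman equation holds classically at these states, and one locally Lipschitz feedback law generates all optimal controls. The proof shows that junction times cannot accumulate at a positive time, and that unique continuation persists while the control is saturated. An example shows that the initial time must be excluded.
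\end{abstract}

\section{Introduction.}

An optimal feedback law is built from the gradient of the value function $\V$. It is meaningful only if $\V$ is differentiable at the states which optimal trajectories visit, and it gives a well-posed closed loop if the gradient is Lipschitz continuous near these states. We study this question for the problem of minimizing
\[
\frac12\int_0^\infty\big(\|y\|_{L^2(\Omega)}^2+\alpha\|u\|^2\big)\,dt
\quad\text{subject to}\quad y_t=\Delta y+f(y)+Bu,\quad \|u(t)\|\le\eta .
\]

Kunisch and Priyasad \cite{KP1} proved that the local value functions of such problems are $C^1$ near the origin of $L^2(\Omega)$, building on work without constraints such as \cite{BKP}. In \cite{KP2} they treated small data in $H^1(\Omega)$. There they conjectured that smallness cannot be avoided in general, and asked for results on large data under a second order condition. Results of this kind are now available for tracking problems: Casas, Kunisch and Tr\"oltzsch \cite{CKT} assume a second order sufficient condition, and Dom\'inguez Corella, Jork and Volkwein \cite{DJV} assume uniqueness and a growth condition. These hypotheses concern the unknown minimizer and are hard to verify.

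Our main result is that they are superfluous after any positive time. Let $d\le3$ and let $f$ be a polynomial of degree two or three, with dissipative cubic term if $d\ge2$. Let the control act on $\Omega$, or on a subdomain $\omega$ whose boundary is real analytic near one point of $\Omega$, for instance an arbitrarily small ball or box. Then \emph{every} globally optimal trajectory, from \emph{every} stabilizable initial state, lies for all $t>0$ in an open subset of $L^2(\Omega)$ on which the optimal control is unique and $\V$ is locally $C^{1,1}$. At $t=0$ differentiability can fail, in agreement with the conjecture of \cite{KP2}.

The model for this statement is the classical fact that a minimizer has no conjugate or cut point in its interior; see \cite{CS,CF2,BMN} for finite dimensional control problems. In infinite dimensions, differentiability along optimal trajectories of a parabolic Mayer problem is studied in \cite{CF1}. The results closest to ours in form are those of Briani and Cardaliaguet \cite{BC} and of Cardaliaguet and Souganidis \cite{CaSo} on mean field control. We use the same general scheme: a second minimizer, or a null direction of the second variation, is extended backward in time and then excluded by unique continuation. The scheme needs a smooth Hamiltonian, and it needs the control to determine the adjoint state $p$ on the control region. The constraint destroys both properties. The new part of this paper consists in overcoming these two obstacles.

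First, the optimality system cannot be linearized at the junction times, where $\|B^*p(t)\|=\alpha\eta$. We prove that these times cannot accumulate at any $t>0$, for every bounded $B$ for which the linearization at the origin is stabilizable. Related finiteness results are known for finite dimensional linear-quadratic problems \cite{Br}. For linear heat equations with terminal observation they rest on the analyticity in time of the adjoint state, see \cite{TW,Ch}. Here the adjoint equation is driven by the state, so that every junction affects the regularity of $p$. We replace analyticity by an approximation with functions which are holomorphic on shrinking discs.

Second, while the control is saturated it determines only the direction of $p|_\omega$. One then has to show that a solution of the homogeneous adjoint equation vanishes if it is merely \emph{parallel} to $p$ on $\omega$. For linear equations this is false, as eigenfunctions show. We use the nonlinearity to prove that the state would have to be constant in space on $\omega$. We then exclude this by means of the boundary layer which forms at $\partial\omega$ when the control leaves the constraint.

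Section 2 contains the abstract result on which the analysis of junction times rests. In Section 3 we formulate the problem and state three theorems, which are proved in Sections 4, 5 and 6. Section 7 gives applications and the example of nondifferentiability.

\section{An abstract result on isolated zeros.}

Fix $\delta>0$, and for $0\le\sigma\le\delta$ put
\[
D_\sigma=[-\delta,\delta]\cup\{t\in\C:|t|<\sigma\}.
\]
For a complex Hilbert space $X$ let $\HH_\sigma(X)$ be the space of bounded functions $D_\sigma\to X$ which are strongly measurable on the interval and holomorphic on the disc. It is a Banach space under the supremum norm $\|\cdot\|_\sigma$. Let $\psi$ be continuous on $[-\delta,\delta]$.

\begin{itemize}
\item[\textbf{(H)}] There are $L>0$ and $\psi_\sigma\in\HH_\sigma(\C)$, $0\le\sigma\le\delta$, with $\psi_0=\psi$ and
\[
\|\psi_\sigma-\psi_{\sigma'}\|_{\sigma'}\le L\int_{\sigma'<|s|<\sigma}|\psi(s)|\,ds\qquad\text{for }0\le\sigma'<\sigma\le\delta .
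\]
\end{itemize}

\begin{thm}\label{thm:abs}
If (H) holds and $0$ is an accumulation point of zeros of $\psi$, then $\psi$ vanishes in a neighborhood of $0$.
\end{thm}

The proof uses bounds for Taylor remainders which are uniform in the order, an idea familiar from Sawyer's work on unique continuation \cite{Sa}.

\begin{proof}
Put $M_k=\sup_{0<|t|\le\delta}|t|^{1/2-k}|\psi(t)|$, so that $M_0<\infty$. It suffices to show that
\begin{equation}\label{eq:Mk}
M_{k+1}\le C(M_k+\delta^{-k})
\end{equation}
with $C$ independent of $k$. Indeed, then $M_k\le C_1^{k+1}$ for some $C_1$, and $\psi(t)=0$ for $|t|<1/C_1$.

\emph{Step 1.} Let $\sigma>0$ and $g\in\HH_\sigma(\C)$, with Taylor coefficients $g_i$ at $0$ and Taylor polynomial $\mathsf T_kg$ of degree $k$. By Parseval's identity, $\sum_i|g_i|^2\sigma^{2i}\le\|g\|_\sigma^2$. Let $t$ be real, $0<|t|\le\delta$, and $x=\sigma/|t|\ne1$. We apply the Cauchy-Schwarz inequality to $\sum_{i>k}g_it^i$ if $x>1$, and to $\sum_{i\le k}g_it^i$ if $x<1$. In both cases
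\begin{equation}\label{eq:taylor}
|g(t)-\mathsf T_kg(t)|\le2\|g\|_\sigma\,x^{-k}|1-x^2|^{-1/2}.
\end{equation}

\emph{Step 2.} Suppose that $M_k<\infty$. By (H),
\[
\|\psi_\sigma-\psi_{\sigma'}\|_{\sigma'}\le2LM_k\int_{\sigma'}^\sigma s^{k-1/2}ds .
\]
Thus the $i$-th Taylor coefficient of $\psi_\sigma$ is locally Lipschitz in $\sigma\in(0,\delta]$, with derivative bounded by $2LM_k\sigma^{k-i-1/2}$. For $i\le k$ this is integrable. Hence $\mathsf T_k\psi_\sigma$ converges, as $\sigma\to0$, to a polynomial $P$ of degree at most $k$.

Fix $t$ with $0<|t|\le\delta/2$. The function $e(\sigma)=\psi_\sigma(t)-\mathsf T_k\psi_\sigma(t)$ is locally Lipschitz, and $e(0+)=\psi(t)-P(t)$. Applying \eqref{eq:taylor} to $\psi_\delta$ and to $\psi_\sigma-\psi_{\sigma'}$ we find
\[
|e(\delta)|\le C(|t|/\delta)^{k+1},\qquad
|e'(\sigma)|\le4LM_k|t|^k\sigma^{-1/2}|1-\sigma^2/t^2|^{-1/2}\quad\text{a.e.}
\]
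Since $\int_0^\infty x^{-1/2}|1-x^2|^{-1/2}dx<\infty$, integration gives
\[
|\psi(t)-P(t)|\le C(M_k+\delta^{-k})|t|^{k+1/2}\qquad\text{for }0<|t|\le\delta/2 .
\]
Evaluating this along nonzero zeros of $\psi$ which tend to $0$ shows that $P=0$. For $|t|\ge\delta/2$ we have $|\psi(t)|\le2\delta^{-1}M_k|t|^{k+1/2}$. This proves \eqref{eq:Mk}.
\end{proof}

\section{Regularity of the value function for optimal stabilization.}

\subsection{Notation.}

Let $\Omega\subset\R^d$, $d\le3$, be a bounded connected open set with Lipschitz boundary. We write $I=(0,\infty)$, $Q=I\times\Omega$, $Y=L^2(\Omega)$ and $V=H^1_0(\Omega)$, with $\|y\|_V=\|\nabla y\|_Y$. The Dirichlet Laplacian in $Y$ has domain $\mathcal D(\Delta)\subset L^\infty(\Omega)$. Further,
\[
W(a,b)=L^2(a,b;V)\cap H^1(a,b;V^*),\qquad W_\infty=W(0,\infty).
\]
Elements of $W(a,\infty)$ are continuous in $Y$ and tend to zero as $t\to\infty$.

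The control space $\U$ is a real Hilbert space, and $U=L^2(I;\U)$. The norms and inner products of $Y$ and $\U$ carry no index, and $\|\cdot\|_\infty$ is the norm of $L^\infty(\Omega)$. We fix $\alpha,\eta>0$. The projection of $\U$ onto $\{\|v\|\le\eta\}$ is denoted by $\PP$, and $U_{ad}=\{u\in U:\|u(t)\|\le\eta\text{ a.e.}\}$.

\subsection{Problem formulation and assumptions.}

For $y_0\in Y$ and $u\in L^\infty(I;\U)$ consider
\begin{equation}\label{eq:state}
y_t=\Delta y+f(y)+Bu,\qquad y(0)=y_0 .
\end{equation}
A \emph{state} is a solution $y\in C([0,\infty);Y)$ which belongs to $W(a,b)$ for all $0<a<b<\infty$ and for which $t^{d/4}\|y(t)\|_\infty$ is bounded on bounded intervals. The pair $(y,u)$ is \emph{admissible} if in addition $u\in U_{ad}$ and $y\in L^2(I;Y)$. The problem is
\[
(\mathcal P)\qquad
\V(y_0)=\inf_{(y,u)\text{ admissible}}J(y,u),\qquad J(y,u)=\frac12\|y\|^2_{L^2(I;Y)}+\frac\alpha2\|u\|_U^2 .
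\]
Optimal always means globally optimal. The set of stabilizable states is $\Stab=\{y_0\in Y:\V(y_0)<\infty\}$.

\subsubsection*{Assumptions A.}
\begin{itemize}
\item[\textbf{A1}] $f(s)=a_1s+a_2s^2+a_3s^3$ has degree $n\in\{2,3\}$, and $a_3\le0$ if $d\ge2$.
\item[\textbf{A2}] $B\in\mathcal L(\U,Y)$, and $\Delta+a_1-BK$ generates an exponentially stable semigroup on $Y$ for some $K\in\mathcal L(Y,\U)$.
\item[\textbf{A3}] $\U=L^2(\omega)$ for a nonempty connected open set $\omega\subset\Omega$, and $B$ is extension by zero. Either $\omega=\Omega$, or near some point $x_0\in\Omega\cap\partial\omega$ the set $\omega$ coincides with one side of a real analytic hypersurface.
\end{itemize}
If $d=1$, every open subinterval is allowed in (A3). Assumption (A3) implies (A2) by the spectral criterion for stabilizability \cite{Tr}, because no eigenfunction of $\Delta$ vanishes on $\omega$.

Under (A1) and (A2) we show in Section 4 that $\Stab$ is open and that every $y_0\in\Stab$ has an optimal pair $(y,u)$. Each optimal pair has a unique adjoint state $p$, with
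\begin{equation}\label{eq:adj}
-p_t=\Delta p+f'(y)p+y,\qquad u=\PP(w),\qquad w:=-\tfrac1\alpha B^*p .
\end{equation}
The sign of $p$ is opposite to that in \cite{KP1}. We call $\pi=(y,u,p)$ an \emph{optimal triple}, and $t>0$ a \emph{junction time} if $\|w(t)\|=\eta$. By dynamic programming, the shift $\pi(t_0+\cdot)$ is an optimal triple for $y(t_0)$.

A point of $\Stab$ is called \emph{regular} if it has an open neighborhood in $Y$ on which
\begin{itemize}
\item[(i)] each $y_0$ has exactly one optimal triple,
\item[(ii)] this triple is a Lipschitz function of $y_0$ with values in $(L^2\cap L^\infty)(I;Y\times\U\times Y)$,
\item[(iii)] $\V$ is Fr\'echet differentiable, with $\V'(y_0)=p(0)$.
\end{itemize}
The set $\Reg$ of regular points is open, and $\V'$ is locally Lipschitz on it.

Let $\pi$ be an optimal triple with $y\in L^\infty(Q)$. Put $\mu=\alpha(\|w\|/\eta-1)_+$. Let $\Pi(t)$ be the orthogonal projection of $\U$ onto $u(t)^\perp$ if $\mu(t)>0$, and the identity otherwise. The space of variations and the second variation are
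\begin{align*}
\mathcal T&=\{(z,v)\in W_\infty\times U:\ z_t=\Delta z+f'(y)z+Bv,\ z(0)=0,\ \Pi v=v\},\\
\mathcal Q(z,v)&=\int_Q(1+pf''(y))z^2\,dx\,dt+\int_0^\infty(\alpha+\mu)\|v\|^2dt .
\end{align*}
We say that $\pi$ satisfies the \emph{second order condition} if $\mathcal Q$ is coercive on $\mathcal T$.

\subsection{Main Theorems.}

\begin{thm}\label{thm:junction}
Let (A1) and (A2) hold. For every optimal triple and every $\varepsilon>0$ there are only finitely many junction times in $[\varepsilon,\infty)$. At all other positive times the triple is real analytic in $t$ with values in $V\times\U\times V$.
\end{thm}

\begin{thm}\label{thm:main}
Let (A1) and (A3) hold, let $y_0\in\Stab$, and let $\pi=(y,u,p)$ be any optimal triple for $y_0$. Then
\[
y(t_0)\in\Reg\qquad\text{for every }t_0>0,
\]
and $\pi(t_0+\cdot)$ satisfies the second order condition. In particular, the open set $\Reg$ is dense in $\Stab$.
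\end{thm}

\begin{thm}\label{thm:hjb}
Let (A1) and (A3) hold. For all $y_0\in\Reg\cap\mathcal D(\Delta)$, and in particular at all positive times along every optimal trajectory,
\begin{equation}\label{eq:hjb}
(\V'(y_0),\Delta y_0+f(y_0))+\frac12\|y_0\|^2+\min_{\|v\|\le\eta}\Big\{(B^*\V'(y_0),v)+\frac\alpha2\|v\|^2\Big\}=0 .
\end{equation}
The feedback $\mathcal K=\PP(-\frac1\alpha B^*\V')$ is locally Lipschitz from $\Reg$ to $\U$. For any $y_0\in\Stab$, a state $y$ with control $u$ is optimal if and only if
\begin{equation}\label{eq:feedback}
y(t)\in\Reg\ \text{ for all }t>0\qquad\text{and}\qquad u(t)=\mathcal K(y(t))\ \text{ for a.e. }t>0 .
\end{equation}
\end{thm}

\begin{rmk}
Theorem \ref{thm:main} is false for $t_0=0$, see Proposition \ref{prop:example}. Theorem \ref{thm:junction} does not exclude accumulation of junction times at $t=0$. It covers finitely many actuators under a joint Euclidean bound, whereas Theorems \ref{thm:main} and \ref{thm:hjb} do not.
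\end{rmk}

\section{Proof of Theorem \ref{thm:junction}.}

In this section (A1) and (A2) are assumed.

\subsection{Well-posedness of problem $(\mathcal P)$.}

We recall the local theory of \eqref{eq:state}. For each $R$ there are $t_R,C_R>0$ such that, if $\|y_0\|\le R$ and $\|u(t)\|\le R$ a.e., there is a unique state on $[0,t_R]$, and
\begin{equation}\label{eq:local}
\|y(t)\|+t^{d/4}\|y(t)\|_\infty\le C_R\qquad\text{for }0<t\le t_R .
\end{equation}
If $a_3<0$, this follows from monotonicity, comparison with a linear equation, and the bound $\|e^{t\Delta}\|_{\mathcal L(Y,L^\infty)}\le t^{-d/4}$. Otherwise $(n-1)d\le3$, and it follows by contraction in the norm given by the left side of \eqref{eq:local}, as in \cite{We,BrC}.

We also need some linear estimates. Let $y,\hat y$ be two functions satisfying
\begin{equation}\label{eq:M}
\|y(t)\|\le M,\qquad\|y(t)\|_\infty\le M(1+t^{-d/4}),
\end{equation}
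and put
\[
\rho=1+|y|^{n-1}+|\hat y|^{n-1},\qquad
b_1=\int_0^1f'(y+\theta(\hat y-y))\,d\theta,\qquad b_2=\tfrac12(f'(y)+f'(\hat y)).
\]
Both potentials satisfy
\[
b\le C(1+t^{-3/4})-\rho/C,\qquad C=C(M).
\]
If $a_3<0$, this follows from $f'(s)\le C-s^2/C$. Otherwise $|b|\le C\rho\le C'(1+t^{-3/4})$. We set
\[
\en z_T^2=\sup_{0<t<T}\|z(t)\|^2+\int_0^T\!\!\int_\Omega(|\nabla z|^2+\rho z^2)\,dx\,dt,\qquad\en z=\en z_\infty .
\]
Let $z$ be continuous in $Y$ and solve $z_t=\Delta z+bz+g$, with $b\in\{b_1,b_2\}$.

\begin{itemize}
\item[(L1)] Testing with $z$ and using Gronwall's lemma gives $\en z_T^2\le C_T\big(\|z(0)\|^2+\int_0^T\!\int_\Omega g^2/\rho\big)$.

\item[(L2)] By comparison, $|z(t)|\le Ce^{(t-s)\Delta}|z(s)|+C\int_s^te^{(t-\tau)\Delta}|g(\tau)|\,d\tau$ for $0\le s<t\le s+1$. Averaging in $s$ yields
\[
\|z(t)\|_\infty\le C\big(\|z\|_{L^2(t-1,t;Y)}+\|g\|_{L^5(t-1,t;Y)}\big)\qquad\text{for }t\ge1 .
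\]
\end{itemize}
The same estimates hold for $-z_t=\Delta z+bz+g$, with $z(T)$ in place of $z(0)$, and with $(t,t+1)$, $t>0$, in place of $(t-1,t)$. We use two more standard facts.

\begin{itemize}
\item[(L3)] By (A2) and a Neumann series there are $\varepsilon_0,M_K>0$ with the following property. If $|b-a_1|\le\varepsilon_0$ for $t\ge T$ and $g\in L^2(T,\infty;Y)$, then
\[
z_t=(\Delta+b-BK)z+g,\quad z(T)=h,\qquad\text{and}\qquad-q_t=(\Delta+b-K^*B^*)q+g
\]
have unique solutions in $W(T,\infty)$. Their norms in $W(T,\infty)\cap L^\infty(T,\infty;Y)$ are at most $M_K(\|h\|+\|g\|_{L^2})$ and $M_K\|g\|_{L^2}$, respectively.

\item[(L4)] If $z_j$ is bounded in $L^\infty(I;Y)$ and $\partial_tz_j\mp\Delta z_j$ is bounded in $L^2_{loc}(I;Y)$, then $z_j$ is bounded in $H^1_{loc}(I;Y)\cap L^2_{loc}(I;\mathcal D(\Delta))\cap C_{loc}(I;V)$. Hence it is relatively compact in $C_{loc}(I;Y)$.
\end{itemize}

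For an admissible pair and $T\ge2$ we write
\[
\tau(T)=\|y\|_{L^2(T-1,\infty;Y)}+\|u\|_{L^2(T-1,\infty;\U)}.
\]

\begin{lemma}\label{lem:bounds}
(a) An admissible pair with $\|y_0\|+J(y,u)\le R$ satisfies \eqref{eq:M}, $y\in W(1,\infty)$, and $\|y(t)\|_\infty\le C\tau(T)^{2/5}$ for $t\ge T$. Here $M$ and $C$ depend only on $R$.

(b) Let $(y_j,u_j)$ be admissible pairs with bounded costs and $y_j(0)\to y_0$. A subsequence converges weakly in $L^2(I;Y)\times U$ to an admissible pair $(y,u)$ for $y_0$, with $y_j\to y$ in $C_{loc}(I;Y)$. In particular every $y_0\in\Stab$ has an optimal pair.
\end{lemma}

\begin{proof}
(a) We may take $R\ge\eta$. The energy
\[
\mathcal E(y)=\int_\Omega\Big(\frac12|\nabla y|^2-\int_0^yf(s)\,ds\Big)dx
\]
satisfies
\begin{equation}\label{eq:energy}
\frac d{dt}\mathcal E(y)=(Bu-y_t,y_t)\qquad\text{for a.e. }t>0 .
\end{equation}
By \eqref{eq:local} and (L1), with $\hat y=0$, there is $s\in(t_R/2,t_R)$ with $\mathcal E(y(s))\le C$. There are also $t_k\to\infty$ with $\|y(t_k)\|\le R$, and then $\mathcal E(y(t_k+t_R))\ge-C$ by \eqref{eq:local}. Integrating \eqref{eq:energy} bounds $y$ in $H^1(s,\infty;Y)$, and hence in $L^\infty(I;Y)$. Restarting \eqref{eq:local} gives \eqref{eq:M}. Now $y_t-\Delta y\in L^2(1,\infty;Y)$, so $y\in W(1,\infty)$. The last claim follows from (L2) and $\|u\|_{L^5}^5\le\eta^3\|u\|_{L^2}^2$.

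(b) By (a) and (L4) we can pass to the limit in the equation for $t>0$. Let $y^0$ be the local solution with datum $y_0$ and control zero. By (L1), $\|y_j(t)-y^0(t)\|\le C(\|y_j(0)-y_0\|+\sqrt t)$ for small $t$. Thus $y(t)\to y_0$ as $t\to0$. Existence of an optimal pair follows from the weak lower semicontinuity of $J$.
\end{proof}

Fix an optimal pair with $\|y_0\|+J(y,u)\le R$, and $T\ge2$ with $\tau(T)\le\varepsilon_1$. Here $\varepsilon_1=\varepsilon_1(R)$ is so small that $|f'(y)-a_1|\le\varepsilon_0/2$ for $t\ge T$; it will be reduced once more below. Let $\chi$ be the indicator function of $(T,\infty)$. As in \cite{KP1}, perturbations are stabilized by means of $K$. Given $h\in Y$ and $v$ with $\|v\|_*:=\|v\|_U+\|v\|_{L^\infty(I;\U)}<\infty$, let $\hat y$ solve the state equation with
\begin{equation}\label{eq:pert}
\hat y(0)=y_0+h,\qquad\hat u=u+v-\chi Kz,\qquad z=\hat y-y .
\end{equation}

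\begin{lemma}\label{lem:pert}
If $\|h\|+\|v\|_*$ is small, then $\hat y$ is global and $\en z\le C(\|h\|+\|v\|_U)$. If $h=0$, then $\|z\|_{L^\infty(Q)}\le C\|v\|_*$. If in addition $v=\chi v$, then $\|z(t)\|\le M_K\|B\|\|v\|_U$ for all $t$.
\end{lemma}

\begin{proof}
As long as $\|z(t)\|\le\delta_1\le1$, the local theory gives \eqref{eq:M} for $\hat y$, and $z_t=\Delta z+b_1z+B(v-\chi Kz)$. By (L2), $\|z(t)\|_\infty\le C(\delta_1+\|v\|_*)$ for $t\ge T$. Hence $|b_1-a_1|\le\varepsilon_0$ there, if $\delta_1$ and $\|v\|_*$ are small. Now (L1) on $(0,T)$ and (L3) beyond $T$ give the first estimate on the interval under consideration. For small data it implies $\|z(t)\|\le\delta_1/2$, so this interval is $I$. The other estimates follow from (L2) and (L3).
\end{proof}

\begin{prop}\label{prop:adj}
There is exactly one solution $p$ of \eqref{eq:adj} which lies in $W(a,\infty)$ for all $a>0$. It belongs to $C([0,\infty);Y)$, and $\|p\|_{L^\infty(Q)}\le C(R,T)$. For $t\ge T$,
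\begin{equation}\label{eq:tail}
\|u(t)\|\le\eta/2,\qquad\|p\|_{W(T,\infty)}+\|p(t)\|_\infty\le C(R)\,\tau(T)^{2/5}.
\end{equation}
Moreover, for small $h\in Y$,
\begin{equation}\label{eq:upper}
\V(y_0+h)\le\V(y_0)+(p(0),h)+C\|h\|^2 .
\end{equation}
\end{prop}

\begin{proof}
By (L3) and (L1) we can solve
\[
-p_t=\Delta p+f'(y)p+y-\chi K^*g,\qquad g:=\alpha u+B^*p,
\]
with $\|p\|_{W(T,\infty)}\le C\tau(T)$. By (L2), $p$ is bounded on $Q$. Since $f'(y)\in L^\infty(I;L^1(\Omega))$, Duhamel's formula shows that $p$ is continuous up to $t=0$ in $L^1(\Omega)$, and therefore in $Y$.

Let $\hat y$ be a state with control $\hat u\in U$, and suppose that $z=\hat y-y$ has $\en z<\infty$. Integrating $\frac d{dt}(z,p)$ over $I$ gives
\begin{equation}\label{eq:exp}
J(\hat y,\hat u)-J(y,u)=(p(0),z(0))+(g,\hat u-u+\chi Kz)_U+J(z,\hat u-u)+\int_Qp\,\mathfrak r ,
\end{equation}
where $\mathfrak r=f(\hat y)-f(y)-f'(y)z=\frac12f''(y)z^2+a_3z^3$ satisfies $|\mathfrak r|\le C\rho z^2$.

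Take $h=0$ and $v=-s\chi g$ in \eqref{eq:pert}, with small $s>0$. For $t>T$,
\[
\hat u=(1-s\alpha)u+s\alpha e,\qquad e=-\tfrac1\alpha(B^*p+s^{-1}Kz).
\]
By Lemma \ref{lem:pert}, $\|e(t)\|+\|w(t)\|\le C\tau(T)$ with $C$ independent of $T$. This is at most $\eta/2$ if $\varepsilon_1$ is small. Hence $\hat u\in U_{ad}$, and \eqref{eq:exp} gives $0\le-s\|\chi g\|_U^2+O(s^2)$. So $g=0$ for $t>T$. Thus $p$ solves the adjoint equation and $u=w$ for $t>T$. Together with (L2) this gives \eqref{eq:tail}.

Now $v=s(1-\chi)(\tilde u-u)$, with $\tilde u\in U_{ad}$, gives an admissible pair for small $s>0$. By \eqref{eq:exp}, $(g,\tilde u-u)_U\ge0$, that is, $u=\PP(w)$. The choice $v=0$ with small $h$ gives \eqref{eq:upper}.

The difference $q$ of two adjoint states solves the homogeneous adjoint equation. Both tend to zero, so $B^*q=0$ for large $t$. Then $q=0$ by (L3) and (L1).
\end{proof}

\begin{clr}\label{clr:conv}
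The set $\Stab$ is open and $\V$ is continuous on it. Suppose that $y_0$ has exactly one optimal triple $(y,u,p)$, and let $(y_j,u_j,p_j)$ be optimal triples with $y_j(0)\to y_0$. Then $y_j\to y$ and $p_j\to p$ in $C_{loc}(I;Y)$, the $p_j$ are bounded in $L^\infty(Q)$, and $\|y_j(t)\|_\infty+\|p_j(t)\|_\infty\to0$ as $t\to\infty$, uniformly in $j$.
\end{clr}

\begin{proof}
Openness and upper semicontinuity follow from \eqref{eq:upper}, and lower semicontinuity from Lemma \ref{lem:bounds}(b). Hence every weak limit of $(y_j,u_j)$ is optimal and equals $(y,u)$. Since the costs converge, the convergence in $L^2(I;Y)\times U$ is strong. Thus $\tau_j(T)\to0$ as $T\to\infty$, uniformly in $j$, and Lemma \ref{lem:bounds} and Proposition \ref{prop:adj} give the bounds. By (L4) the $p_j$ have limit points. These solve \eqref{eq:adj} and therefore equal $p$.
\end{proof}

\subsection{Verification of (H).}

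Let $(y,u,p)$ be an optimal triple. By (L4), $\zeta=(y,p)$ belongs to $C(I;V^2)$. We fix a positive time and translate it to $t=0$. In this subsection all spaces are complexified, and $\langle\cdot,\cdot\rangle$ is the complex bilinear extension of the inner product of $\U$. Let $\mathcal N$ be one of the maps
\[
\mathcal N(v)=v\qquad\text{or, if }w(0)\ne0,\qquad\mathcal N(v)=\eta\,\langle v,v\rangle^{-1/2}v .
\]
It is holomorphic near $w(0)$. With $r=B(u-\mathcal N(w))$, the optimality system reads
\[
\begin{pmatrix}y_t-\Delta y\\-p_t-\Delta p\end{pmatrix}=\mathcal M(\zeta)+\begin{pmatrix}r\\0\end{pmatrix},\qquad
\mathcal M(y,p)=\begin{pmatrix}f(y)+B\mathcal N(-\frac1\alpha B^*p)\\f'(y)p+y\end{pmatrix}.
\]
Let $\mathcal B$ be a small closed ball around $\zeta(0)$ in $V^2$. Since $n\le3$ and $V\subset L^6(\Omega)$, the map $\mathcal M$ is holomorphic near $\mathcal B$ with values in $Y^2$, and it is bounded and Lipschitz on $\mathcal B$. Since $L^{6/5}(\Omega)\subset V^*$, it is also Lipschitz on $\mathcal B$ from the norm of $Y^2$ to that of $(V^*)^2$.

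\begin{lemma}\label{lem:holo}
For small $\delta>0$ there are $\zeta_\sigma\in\HH_\sigma(V^2)$, $0\le\sigma\le\delta$, with values in $\mathcal B$, such that $\zeta_0=\zeta$ and
\begin{equation}\label{eq:holo}
\sup_{D_{\sigma'}}\|\zeta_\sigma-\zeta_{\sigma'}\|_{Y^2}\le2\int_{\sigma'<|s|<\sigma}\|r(s)\|\,ds\qquad\text{for }0\le\sigma'<\sigma\le\delta .
\end{equation}
\end{lemma}

\begin{proof}
The operators $e^{\tau\Delta}$ are contractions on $Y$ and on $V$, strongly continuous for $\operatorname{Re}\tau\ge0$ and holomorphic for $\operatorname{Re}\tau>0$. Their norms from $Y$ to $V$ and from $V^*$ to $Y$ are at most $(\operatorname{Re}\tau)^{-1/2}$. For $g\in\HH_\sigma(V^*)$ put
\[
\mathcal I_+g(t)=\int_{-\delta}^te^{(t-s)\Delta}g(s)\,ds .
\]
For $t$ in the disc the path runs along the real axis to $-\sigma$, and then along the segment to $t$. The result is holomorphic in the disc. For $|t|<\sigma$ we have $|t+\sigma|^2<2\sigma\operatorname{Re}(t+\sigma)$. Therefore, along the segment,
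\[
\int(\operatorname{Re}(t-s))^{-1/2}|ds|=\frac{2|t+\sigma|}{(\operatorname{Re}(t+\sigma))^{1/2}}\le2\sqrt{2\sigma}.
\]
This bound holds on the whole disc, as (H) requires. Hence $\mathcal I_+$ maps $\HH_\sigma(Y)$ to $\HH_\sigma(V)$, and $\HH_\sigma(V^*)$ to $\HH_\sigma(Y)$, with norm at most $C\sqrt\delta$. By the identity theorem it commutes with restriction to $D_{\sigma'}$. Define $\mathcal I_-$ by reversing time, and let $\mathcal I=\operatorname{diag}(\mathcal I_+,\mathcal I_-)$.

Let $r_\sigma=r$ for real $t$ with $|t|\ge\sigma$, and $r_\sigma=0$ on the disc. Consider
\[
\zeta_\sigma=\begin{pmatrix}e^{(\delta+t)\Delta}y(-\delta)\\e^{(\delta-t)\Delta}p(\delta)\end{pmatrix}+\mathcal I\Big(\mathcal M(\zeta_\sigma)+\begin{pmatrix}r_\sigma\\0\end{pmatrix}\Big).
\]
As $\delta\to0$, the first term tends to $\zeta(0)$ in $V^2$, uniformly on $D_\delta$. For small $\delta$ and all $\sigma$, the right side is therefore a contraction on the $\mathcal B$-valued elements of $\HH_\sigma(V^2)$. For $\sigma=0$ its fixed point is $\zeta$. We subtract the equations for $\sigma$ and $\sigma'$ and take norms in $\HH_{\sigma'}(Y^2)$. This gives
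\[
\|\zeta_\sigma-\zeta_{\sigma'}\|_{\sigma'}\le C\sqrt\delta\,\|\zeta_\sigma-\zeta_{\sigma'}\|_{\sigma'}+\int_{\sigma'<|s|<\sigma}\|r(s)\|\,ds,
\]
and \eqref{eq:holo} follows.
\end{proof}

If $r=0$ near $0$, then $\zeta=\zeta_\delta$ on $[-\delta,\delta]$. The two choices of $\mathcal N$ give the following consequence.

\begin{clr}\label{clr:analytic}
An optimal triple is real analytic, with values in $V\times\U\times V$, on every open interval in $I$ on which $\|w\|\le\eta$ throughout or $\|w\|\ge\eta$ throughout.
\end{clr}

\begin{proof}[Proof of Theorem \ref{thm:junction}]
Let $\psi=\|w\|^2-\eta^2$ and take $\mathcal N(v)=v$. Then
\[
\|r\|\le\|B\|(\|w\|-\eta)_+\le C|\psi| .
\]
Write $\zeta_\sigma=(y_\sigma,p_\sigma)$ and $\psi_\sigma=\alpha^{-2}\langle B^*p_\sigma,B^*p_\sigma\rangle-\eta^2$. By \eqref{eq:holo}, (H) holds near every positive time. By Theorem \ref{thm:abs}, the set of accumulation points in $I$ of zeros of $\psi$ is open. It is also closed in $I$, and $\psi<0$ for large $t$. Hence it is empty, which proves the first assertion. The second follows from Corollary \ref{clr:analytic}.
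\end{proof}

\section{Proof of Theorem \ref{thm:main}.}

\subsection{Second order conditions and Lipschitz stability.}

In this subsection (A1) and (A2) hold, and $\pi=(y,u,p)$ is an optimal triple with $y\in L^\infty(Q)$. By Theorem \ref{thm:junction}, for almost every $t$ the projection $\PP$ is $C^1$ near $w(t)$, with $\PP'(w)=\frac\alpha{\alpha+\mu}\Pi$. The linearized optimality system for $(z,v,q)\in W_\infty\times U\times W_\infty$ is therefore
\begin{equation}\label{eq:jacobi}
\begin{aligned}
z_t&=\Delta z+f'(y)z+Bv,& z(0)&=0,\\
-q_t&=\Delta q+f'(y)q+(1+pf''(y))z,\qquad&(\alpha+\mu)v&=-\Pi B^*q .
\end{aligned}
\end{equation}
If $(z,v)=0$, then $q=0$, as at the end of the proof of Proposition \ref{prop:adj}.

\begin{lemma}\label{lem:second}
The form $\mathcal Q$ is nonnegative on $\mathcal T$. Its null vectors in $\mathcal T$ are exactly the pairs $(z,v)$ which solve \eqref{eq:jacobi} for some $q$. If \eqref{eq:jacobi} has only the trivial solution, then the second order condition holds.
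\end{lemma}

\begin{proof}
By (L1) and (L3), the map $(z,v)\mapsto v_0=v+\chi Kz$ is an isomorphism from $\mathcal T$ onto $\{v_0\in U:\Pi v_0=v_0\}$. To prove that $\mathcal Q(z,v)\ge0$ we may assume, by density, that $v_0$ is bounded.

Use \eqref{eq:pert} with $h=0$ and $v_s=\PP(u+sv_0)-u$, and call the resulting difference of states $z_s$. By \eqref{eq:tail} the perturbed pair is admissible for small $s>0$. We have $\|v_s\|\le s\|v_0\|$ pointwise, and $v_s/s\to v_0$ in $U$. By Lemma \ref{lem:pert}, $z_s=O(s)$ in $L^2(Q)\cap L^\infty(Q)$. Hence $\mathfrak r/s\to0$ in $L^2(Q)$, and $z_s/s\to z$ in $W_\infty$. Next, $g=-\mu u$. Where $\mu>0$ we have $\|u+v_s\|=\|u\|$, so that $(g,v_s)=\frac12\mu\|v_s\|^2$. Dividing \eqref{eq:exp} by $s^2$ and letting $s\to0$ gives $\mathcal Q(z,v)\ge0$.

If $(z,v,q)$ solves \eqref{eq:jacobi}, then $(z,v)\in\mathcal T$, and integration of $\frac d{dt}(z,q)$ gives $\mathcal Q(z,v)=0$. Conversely, let $(z,v)\in\mathcal T$ be a null vector. By nonnegativity it lies in the kernel of the bilinear form of $\mathcal Q$. Let $q\in W_\infty$ solve
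\[
-q_t=\Delta q+f'(y)q+(1+pf''(y))z-\chi K^*(\alpha v+B^*q).
\]
Integration by parts shows that the bilinear form, evaluated at $(z,v)$ and $(\tilde z,\tilde v)\in\mathcal T$, equals $((\alpha+\mu)v+B^*q,\tilde v+\chi K\tilde z)_U$. Hence $(\alpha+\mu)v=-\Pi B^*q$. The term containing $K^*$ then vanishes, and \eqref{eq:jacobi} holds.

Finally, $\int_Qpf''(y)z^2$ is weakly sequentially continuous on $W_\infty$, because $\|p(t)\|_\infty\to0$. The remaining part of $\mathcal Q$ is the square of an equivalent norm on $\mathcal T$. Thus positive definiteness implies coercivity.
\end{proof}

\begin{prop}\label{prop:stab}
If $\pi$ is the only optimal triple for $y_0$, and \eqref{eq:jacobi} has only the trivial solution, then $y_0\in\Reg$.
\end{prop}

\begin{proof}
\emph{Step 1: an a priori estimate.} Let $\pi_j,\hat\pi_j$ be optimal triples whose initial data tend to $y_0$ in $Y$. These data need not be bounded functions. We suppress the index $j$ on the difference $(z,v,q)=\hat\pi_j-\pi_j$ and on the functions $\rho,b_1,b_2$ formed with $y_j,\hat y_j$. Then
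\begin{equation}\label{eq:diff}
z_t=\Delta z+b_1z+Bv,\qquad-q_t=\Delta q+b_2q+(1+c)z,\qquad v=\PP(\hat w_j)-\PP(w_j),
\end{equation}
where $c=\frac12(p_j+\hat p_j)f''(\frac12(y_j+\hat y_j))$. Clearly $\|v(t)\|\le C\|q(t)\|$. By Corollary \ref{clr:conv}, $|c|\le C\rho$. For given $\varepsilon\le\varepsilon_0$, the same corollary provides $T$ such that, for all $j$ and $t\ge T$,
\[
|b_i-a_1|\le\varepsilon,\qquad|c|\le\tfrac12,\qquad v=-\tfrac1\alpha B^*q .
\]
Put $A^2=\int_T^\infty(\|z\|^2+\|B^*q\|^2)\,dt$. Adding and subtracting the feedback terms, we obtain from (L3)
\[
\|q\|_{W(T,\infty)}\le CA,\qquad\|z\|_{W(T,\infty)}\le C(\|z(T)\|+A),
\]
with $C$ independent of $\varepsilon$. On the other hand,
\[
(z(T),q(T))=\int_T^\infty\Big(\int_\Omega\big[(1+c)z^2+(b_2-b_1)zq\big]dx+\tfrac1\alpha\|B^*q\|^2\Big)dt\ge\big(\min\{\tfrac12,\tfrac1\alpha\}-C\varepsilon\big)A^2 .
\]
For small $\varepsilon$ this gives $A\le C\|z(T)\|$. Applying (L1) on $(0,T)$, first to $z$ and then to $q$, we arrive at
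\begin{equation}\label{eq:apriori}
m_j:=\en z+\en q\le C\big(\|z(0)\|+\|q\|_{L^2(0,T;Y)}\big).
\end{equation}

\emph{Step 2: Lipschitz continuity.} Suppose that $m_j>0$ and $\|z(0)\|/m_j\to0$. Divide $(z,v,q)$ by $m_j$. By (L4), along a subsequence the normalized $z$ and $q$ converge in $C_{loc}(I;Y)$ and weakly in $L^2(I;V)$. Being bounded in $L^\infty(I;Y)$, they also converge in $L^2(0,T;Y)$. By \eqref{eq:apriori} the limit is not zero.

Since $w_j(t),\hat w_j(t)\to w(t)$, and $\PP$ is $C^1$ near $w(t)$ for almost every $t$, the limit satisfies the differential equations and the last relation in \eqref{eq:jacobi}. Their coefficients are bounded, so the limit lies in $W_\infty\times U\times W_\infty$. Moreover (L1) gives $\|z(t)\|\le C\sqrt t$ for the limit, so that $z(0)=0$. This contradicts the hypothesis.

Hence there are a neighborhood of $y_0$ and a constant $L$ such that $\en z+\en q\le L\|z(0)\|$ for any two optimal triples with data in this neighborhood. This proves (i) and (ii) in the definition of regularity.

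\emph{Step 3: differentiability.} By Corollary \ref{clr:conv} we may assume that the adjoint states are uniformly bounded in $L^\infty(Q)$ on this neighborhood. Let $y_1$ and $y_2=y_1+h$ be two initial data in it, with adjoint states $p_1,p_2$. We apply \eqref{eq:exp} to their optimal pairs. The term containing $g$ is nonnegative, so
\[
\V(y_2)-\V(y_1)\ge(p_1(0),h)-C\|h\|^2 .
\]
Exchanging the two points and using $\|p_1(0)-p_2(0)\|\le L\|h\|$ gives (iii).
\end{proof}

\subsection{Unique continuation on saturated arcs.}

From now on (A1) and (A3) hold. We use the following theorem, see \cite{SS}.

\begin{itemize}
\item[(UC)] Let $D\subset\R^d$ be open and connected, and let $I_0$ be an open interval. Suppose that $h$, $h_t$ and the spatial derivatives of $h$ up to second order are locally square integrable on $I_0\times D$, and that $|h_t\pm\Delta h|\le C|h|$ for one of the signs. If $h=0$ on $I_0\times D'$ for a nonempty open set $D'\subset D$, then $h=0$ on $I_0\times D$.
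\end{itemize}

The aim of this subsection is the following substitute for (UC) in the presence of the constraint.

\begin{prop}\label{prop:ucp}
Let $(y,u,p)$ be an optimal triple, and suppose that $\|w\|>\eta$ on an open interval $I_0=(a,b)$ with $0<a<b<\infty$. Let $q\in W(a,b)$ satisfy
\[
-q_t=\Delta q+f'(y)q\ \text{ in }I_0\times\Omega,\qquad q(t)=\theta(t)p(t)\ \text{ in }\omega\text{ for }t\in I_0,
\]
with a real function $\theta$. Then $q=0$.
\end{prop}

It is an immediate consequence of Lemmas \ref{lem:rigid} and \ref{lem:layer} below.

\begin{lemma}\label{lem:rigid}
If $q\ne0$ in Proposition \ref{prop:ucp}, then $y(t)$ and $p(t)$ are constant on $\omega$ for all $t$ in a subinterval of $I_0$.
\end{lemma}

\begin{proof}
On $I_0\times\omega$ we have $u=-\eta p/\|p\|_{L^2(\omega)}$, and the denominator is smooth in $t$ by Corollary \ref{clr:analytic}. By interior parabolic regularity $y,p,q$ are smooth on $I_0\times\omega$, and hence $\theta$ is smooth. By (UC), $\theta\not\equiv0$. We shrink $I_0$ so that $\theta$ has no zero.

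Inserting $q=\theta p$ into the equation for $q$ gives $\theta y=\theta'p$ on $I_0\times\omega$. If $\theta'\equiv0$, then $y=0$ there, and the state equation gives $u=0$, which is impossible. After shrinking $I_0$ again, $p$ and $q$ are therefore products of $y$ with smooth nonvanishing functions of $t$. The equations for $y$ and $q$ become
\[
y_t-\Delta y=f(y)+\beta(t)y,\qquad-y_t-\Delta y=yf'(y)+\gamma(t)y\qquad\text{in }I_0\times\omega,
\]
with smooth $\beta,\gamma$. Equivalently, $y_t=F(t,y)$ and $\Delta y=G(t,y)$, where
\[
2F(t,s)=f(s)-sf'(s)+(\beta-\gamma)s,\qquad-2G(t,s)=f(s)+sf'(s)+(\beta+\gamma)s .
\]
Both are polynomials of degree exactly $n$ in $s$, since $n\ge2$. Only their linear coefficients depend on $t$. The identity $\Delta y_t=\partial_t\Delta y$ gives
\begin{equation}\label{eq:compat}
F_{ss}\,|\nabla y|^2=N,\qquad N:=G_t+G_sF-F_sG,
\end{equation}
evaluated at $s=y(t,x)$. The leading terms in $N$ cancel, so $\deg_sN\le2n-2$. We differentiate \eqref{eq:compat} in time, use $\partial_t|\nabla y|^2=2F_s|\nabla y|^2$, and multiply by $F_{ss}$. This yields
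\begin{equation}\label{eq:poly}
(F_{sss}F+2F_{ss}F_s)N=F_{ss}(N_t+N_sF)\qquad\text{at }s=y(t,x).
\end{equation}

Suppose that $y(t)$ is nonconstant on $\omega$ for some $t\in I_0$, and hence for all $t$ in a subinterval. As $\omega$ is connected, $y(t)$ then takes infinitely many values. So \eqref{eq:poly} is an identity of polynomials in $s$ on this subinterval. If $N\not\equiv0$ there, let $k$ be its largest degree. Comparing the coefficients of $s^{k+2n-3}$ gives $(n-2)+2n=k$, which contradicts $k\le2n-2$. Thus $N\equiv0$. By \eqref{eq:compat}, $F_s(t,y(t,x))$ is then independent of $x$. So $y(t)$ takes only finitely many values on $\omega$, a contradiction. Hence $y(t)$ is constant on $\omega$, and so is $p(t)$.
\end{proof}

To exclude such arcs we need a growth estimate, which we prove by the scaling method of \cite{Si}. On $\R\times\R^d$ let $\varrho=|t|^{1/2}+|x|$.

\begin{lemma}\label{lem:growth}
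Let $h$ be continuous near the origin of $\R\times\R^d$, with $h=0$ for $t\le0$. If $|h_t\pm\Delta h|\le C\varrho^\nu$ for one of the signs and some $\nu\ge0$, then $h=O(\varrho^{\nu+2})$.
\end{lemma}

\begin{proof}
Put $m(r)=\max_{\varrho\le r}|h|$ for $r\le r_0$. If the claim fails, there are $r_j\to0$ with $r_j^{-\nu-2}m(r_j)\to\infty$ and $m(r)\le m(r_j)(r/r_j)^{\nu+2}$ for $r_j\le r\le r_0$. By interior estimates, a subsequence of $h(r_j^2t,r_jx)/m(r_j)$ converges locally uniformly. The limit is a nonzero solution of $h_t\pm\Delta h=0$ on $\R\times\R^d$ with polynomial growth, and hence a polynomial. But it vanishes for $t\le0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:layer}
For an optimal triple there is no open interval in $I$ on which $\|w(t)\|>\eta$ and $y(t),p(t)$ are constant on $\omega$.
\end{lemma}

\begin{proof}
Suppose that $I_0$ is such an interval. If $\omega=\Omega$, then $p(t)\in V$ is constant and hence zero, which contradicts $\|w\|>\eta$. So let $x_0$ be as in (A3).

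\emph{Step 1: the end of the saturated arc.} Let $t_1$ be the infimum of the times after $I_0$ at which $\|w\|<\eta$. It is finite by \eqref{eq:tail}. By Corollary \ref{clr:analytic}, $\nabla y$ and $\nabla p$ vanish on $\omega$ from $I_0$ up to $t_1$. By Theorem \ref{thm:junction}, $\|w\|<\eta$ on some interval $(t_1,t_1+\varepsilon)$.

We move $(t_1,x_0)$ to the origin, and let the $x_1$-axis point along the outer normal of $\omega$. For small $t\le0$ write $y=\mathsf y(t)$ and $p=\mathsf p(t)$ on $\omega$. There the control equals the constant $\mathsf u=-\mathsf p(0)/\alpha\ne0$, and
\begin{equation}\label{eq:ode}
\mathsf y'=f(\mathsf y)+\mathsf u,\qquad-\mathsf p'=f'(\mathsf y)\mathsf p+\mathsf y .
\end{equation}
We continue $\mathsf y,\mathsf p$ analytically past $t=0$ as solutions of \eqref{eq:ode}. Since $0$ is an isolated junction time, $\mathsf p$ is not constant. Let $k\ge1$ be the order of the zero of $\mathsf p-\mathsf p(0)$ at $0$.

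\emph{Step 2: a comparison solution.} The hypersurface $\R\times\partial\omega$ is analytic near the origin, and it is noncharacteristic for the system
\[
\Delta\tilde y=\tilde y_t-f(\tilde y),\qquad\Delta\tilde p=-\tilde p_t-f'(\tilde y)\tilde p-\tilde y .
\]
By the Cauchy-Kovalevskaya theorem there is an analytic solution near the origin with values $(\mathsf y,\mathsf p)$ and zero normal derivatives on this hypersurface. We keep it outside $\omega$, and redefine $(\tilde y,\tilde p)=(\mathsf y,\mathsf p)$ in $\omega$. The resulting $C^{1,1}$ functions solve the state equation with the constant control $\mathsf u$, and the adjoint equation, in a full neighborhood of the origin. On the outer side of the hypersurface, $\Delta\tilde y=\mathsf u$ and $\Delta\tilde p=0$. Therefore
\begin{equation}\label{eq:tilde}
\tilde y=\mathsf y(t)+\tfrac12\mathsf u\,(x_1)_+^2+O(\varrho^3),\qquad\tilde p=\mathsf p(t)+O(\varrho^3).
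\end{equation}

Put $\xi=y-\tilde y$ and $\varphi=p-\tilde p$. Applying (UC) first to $\xi$ and then to $\varphi$, we see that both vanish near the origin for $t\le0$. For small $t>0$ we have $u=-p/\alpha$ on $\omega$. Since $f''$ is affine, it follows that
\begin{equation}\label{eq:layer}
\begin{aligned}
\xi_t-\Delta\xi&=b\,\xi-\tfrac1\alpha1_\omega\big(\mathsf p(t)-\mathsf p(0)+\varphi\big),\\
-\varphi_t-\Delta\varphi&=f'(y)\varphi+H\xi,\qquad H=1+\tilde p\,f''(\tilde y+\xi/2),
\end{aligned}
\end{equation}
with bounded $b$. Repeated application of Lemma \ref{lem:growth} gives $|\xi|+|\varphi|=O(\varrho^{2k+2})$.

\emph{Step 3: the coupling coefficient.} Let $\Xi=1+\mathsf pf''(\mathsf y)$. By \eqref{eq:tilde} and $\xi=O(\varrho^4)$,
\[
H=c_0+c_1t+c_2(x_1)_+^2+O(\varrho^3),\qquad c_0=\Xi(0),\quad c_1=\Xi'(0),\quad c_2=3a_3\mathsf u\,\mathsf p(0).
\]
These three numbers are not all zero. If $n=3$, then $c_2\ne0$. If $n=2$, then $\Xi=1+2a_2\mathsf p$, and \eqref{eq:ode} gives
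\[
\Xi''=-f'(\mathsf y)\,\Xi'-2a_2\mathsf y'\,\Xi .
\]
In that case $c_0=c_1=0$ would imply $\Xi\equiv0$, and $\mathsf p$ would be constant.

If $c_0\ne0$, put $l=0$ and $H_0=c_0$. Otherwise put $l=2$ and $H_0=c_1t+c_2(x_1)_+^2$. Applying Lemma \ref{lem:growth} once or twice more to the second equation in \eqref{eq:layer} gives $\varphi=O(\varrho^{2k+4+l})$.

\emph{Step 4: blow-up.} By these bounds and interior estimates, the functions
\[
\varepsilon^{-2k-2}\xi(\varepsilon^2t,\varepsilon x),\qquad\varepsilon^{-2k-4-l}\varphi(\varepsilon^2t,\varepsilon x)
\]
converge locally uniformly along a sequence $\varepsilon\to0$. We divide the limits by $-\mathsf p^{(k)}(0)/\alpha$ and call them $Z$ and $\Psi$. They have polynomial growth, vanish for $t\le0$, and satisfy
\[
Z_t-\Delta Z=\frac{t_+^k}{k!}\,1_{\{x_1<0\}},\qquad-\Psi_t-\Delta\Psi=H_0Z\qquad\text{in }\R\times\R^d .
\]
By uniqueness for the heat equation, $Z$ is given by Duhamel's formula. It is nonnegative and depends only on $(t,x_1)$.

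Let $\Gamma$ be the heat kernel in the remaining variables $x'$, with $\Gamma=1$ if $d=1$. For $\phi\in C_c^\infty(0,\infty)$ put
\[
\Phi(t,x)=\Gamma(t+1,x')\int\phi(\kappa)e^{-\kappa^2t+i\kappa x_1}d\kappa .
\]
This function solves the heat equation for $t>-1$. For $t\ge0$ it decays, with its derivatives, faster than any power of $\varrho$. Testing the equation for $\Psi$ with $\Phi$ gives $\int_0^\infty\!\int H_0Z\,\Phi=0$.

Write $\widehat g(t,\kappa)=\int g(t,x_1)e^{i\kappa x_1}dx_1$, in the sense of distributions on $\kappa>0$, and
\[
\Lambda_\kappa(g)=\int_0^\infty e^{-\kappa^2t}\,\widehat g(t,\kappa)\,dt .
\]
For $g=Z$, $tZ$ and $(x_1)_+^2Z$, the formulas below show that this is a continuous function of $\kappa>0$. Since $\phi$ is arbitrary,
\begin{equation}\label{eq:moment}
\Lambda_1(H_0Z)=0 .
\end{equation}
Now
\[
\widehat Z(t,\kappa)=\frac1{i\kappa}\int_0^te^{-\kappa^2(t-s)}\frac{s^k}{k!}\,ds .
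\]
Hence $\Lambda_1(Z)$ and $\Lambda_1(tZ)$ are nonzero and purely imaginary. Further, $\int_0^\infty e^{-\kappa^2t}Z\,dt$ is the bounded solution of $\kappa^2h-h''=\kappa^{-2k-2}1_{\{x_1<0\}}$. For $x_1>0$ it equals $\frac12\kappa^{-2k-4}e^{-\kappa x_1}$. Therefore
\[
\Lambda_1\big((x_1)_+^2Z\big)=\frac12\int_0^\infty x^2e^{(i-1)x}dx=\frac{-1+i}4 .
\]
If $l=0$, then \eqref{eq:moment} gives $c_0=0$. If $l=2$, its real part gives $c_2=0$, and then its imaginary part gives $c_1=0$. Both conclusions contradict Step 3.
\end{proof}

\subsection{Conclusion of the proof.}

The last ingredient is the logarithmic convexity argument of Agmon and Nirenberg \cite{AN}.

\begin{lemma}\label{lem:cauchy}
Let $z,q\in W_\infty$ satisfy $\|z_t-\Delta z\|+\|q_t+\Delta q\|\le C(\|z\|+\|q\|)$ a.e. If $z(s)=q(s)=0$ for some $s\ge0$, then $z=q=0$ on $[s,\infty)$.
\end{lemma}

\begin{proof}
Put $\zeta=(z,q)$ and $\mathcal A=\operatorname{diag}(\Delta,-\Delta)$, so that $\zeta_t=\mathcal A\zeta+g$ with $\|g\|\le C\|\zeta\|$. If the claim fails, we may assume that $\zeta(s)=0$ and $\zeta\ne0$ on $(s,s_1]$. The quotient $\lambda=(\mathcal A\zeta,\zeta)/\|\zeta\|^2$ is locally absolutely continuous there by (L4), and
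\[
\lambda'=\frac{2(\mathcal A\zeta-\lambda\zeta,\ \mathcal A\zeta-\lambda\zeta+g)}{\|\zeta\|^2}\ge-\frac{\|g\|^2}{2\|\zeta\|^2}\ge-C .
\]
Thus $\lambda$ is bounded above on $(s,s_1]$, and so is $(\log\|\zeta\|)'\le\lambda+C$. This contradicts $\zeta(s)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
After shifting $\pi$ by half of $t_0$ we may assume that $y\in L^\infty(Q)$. By Proposition \ref{prop:stab} and Lemma \ref{lem:second} it suffices to exclude two cases.

(a) There is a second optimal pair for $y(t_0)$. Concatenating it with $(y,u)|_{(0,t_0)}$ gives an optimal pair for $y_0$, with optimal triple $\hat\pi$. Put $(z,v,q)=\hat\pi-\pi$. It solves a system of the form \eqref{eq:diff} with bounded coefficients.

(b) The system \eqref{eq:jacobi} for $\pi(t_0+\cdot)$ has a nontrivial solution. By Lemma \ref{lem:second} its first two components form a nonzero null vector of the second variation. We shift it back and extend it by zero to $(0,t_0)$. This gives a null vector $(z,v)$ for $\pi$. By the same lemma there is $q$ such that $(z,v,q)$ solves \eqref{eq:jacobi} for $\pi$.

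In both cases $(z,v)\ne0$, $\|v(t)\|\le C\|q(t)\|$, and Lemma \ref{lem:cauchy} applies to $(z,q)$. On $(0,t_0)$ we have $z=0$, $v=0$ and $-q_t=\Delta q+f'(y)q$. By Theorem \ref{thm:junction} there is an open interval $I_0$, with closure in $(0,t_0)$, which contains no junction time.

If $\|w\|<\eta$ on $I_0$, then $v=0$ means that $q=0$ on $I_0\times\omega$. By (UC), $q=0$ on $I_0\times\Omega$. If $\|w\|>\eta$ on $I_0$, then $v=0$ implies that $B^*q(t)$ is a real multiple of $B^*p(t)$. By Proposition \ref{prop:ucp}, again $q=0$ on $I_0\times\Omega$. Lemma \ref{lem:cauchy} now gives $(z,v)=0$, a contradiction.

Finally, $\Reg$ is dense in $\Stab$ because $y(t)\to y_0$ as $t\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:hjb}: the HJB equation and the feedback law.}

We derive \eqref{eq:hjb} by dynamic programming, as in \cite[Section 5]{KP1}. Let $y_0\in\Reg\cap\mathcal D(\Delta)$, with optimal triple $(y,u,p)$. By (L2), $y$ is bounded, so $f(y)+Bu\in C([0,\infty);Y)$. By Duhamel's formula, $y$ has the right derivative $\Delta y_0+f(y_0)+Bu(0)$ in $Y$ at $t=0$. We differentiate
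\[
\V(y_0)=\frac12\int_0^t(\|y\|^2+\alpha\|u\|^2)\,ds+\V(y(t))
\]
at $t=0$. This gives \eqref{eq:hjb}, since the minimum there is attained at $\PP(-\frac1\alpha B^*p(0))=u(0)$. Along any optimal trajectory, $f(y)+Bu$ is locally H\"older continuous from $I$ to $Y$ by (L4). Hence $y(t)\in\mathcal D(\Delta)$ for all $t>0$, and $y(t)\in\Reg$ by Theorem \ref{thm:main}.

The map $\mathcal K$ is locally Lipschitz because $\V'$ is. For an optimal triple we have $\V'(y(t))=p(t)$ for $t>0$, which gives \eqref{eq:feedback}.

Conversely, let $(y,u)$ satisfy \eqref{eq:feedback}, and let $s>0$. Both $y(s+\cdot)$ and the optimal state for $y(s)$ solve
\[
y_t=\Delta y+f(y)+B\mathcal K(y)
\]
with values in $\Reg$. They have the same initial value and are locally bounded in $L^\infty(\Omega)$. By the local Lipschitz continuity of $\mathcal K$ and Gronwall's lemma they coincide. So the cost of $(y,u)$ on $(s,\infty)$ equals $\V(y(s))$. Letting $s\to0$ and using the continuity of $\V$ gives $J(y,u)=\V(y_0)$. \qed

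\section{Some Applications.}

\subsection{The equations of Fisher and Schl\"ogl.}

Assumption (A1) holds for $d\le3$ for Fisher's nonlinearity $s(1-s)$, for the Schl\"ogl nonlinearity $s(s-a)(1-s)$, and for the Allen-Cahn nonlinearity $as-s^3$. For $d=1$ it also holds for $s^3$. The origin may be unstable, and uncontrolled solutions may blow up. With $\omega$ as in (A3), all three theorems apply for every $\alpha,\eta>0$ and every stabilizable $y_0\in L^2(\Omega)$.

Cubic terms are treated in \cite{KP1} only for $d=1$. On the other hand, the small data results there include Fisher's equation for $d=4$ and some nonpolynomial nonlinearities, which are not covered here.

\subsection{Loss of differentiability at the initial time.}

The following example uses reversal of the gradient flow, a device from the study of nucleation \cite{FJ}.

\begin{prop}\label{prop:example}
Let $f(s)=s(s-\frac14)(1-s)$. There are an annulus $\Omega=\omega\subset\R^2$, numbers $\alpha,\eta>0$, and $y_0\in\Stab\cap\mathcal D(\Delta)$ such that $y_0$ has more than one optimal pair and $\V$ is not G\^ateaux differentiable at $y_0$.
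\end{prop}

\begin{proof}
\emph{Step 1: the initial state.} We have $\int_0^1f>0$, and $\int_0^sf\le0$ for $s\le\frac14$. On a sufficiently large disc $D$, the energy $\mathcal E$ therefore has a minimizer $\phi\in H_0^1(D)$ with $0\le\phi\le1$ and $\mathcal E(\phi)<0$. Fix $L>\operatorname{diam}D$, let $\Omega=\{R<|x|<R+L\}$, and translate $D$ so that $\overline D\subset\Omega$.

Extended by zero, $\phi$ is a weak subsolution. The uncontrolled solution $\varphi(t)$ starting from $\phi$ thus increases to the smallest steady state $y_0\ge\phi$. We have $y_0\le1$ and $\mathcal E(y_0)\le\mathcal E(\varphi(t))<0$. By the strong maximum principle, $y_0>\phi$ on $\overline D$. Small rotations of $y_0$ therefore lie above $\phi$, and hence above $y_0$. They have the same integral as $y_0$, so $y_0$ is radial. Since $\mathcal E(y_0)<0$, we have $\|y_0\|_\infty>\frac14$.

\emph{Step 2: radial pairs.} Radial functions in $V$ satisfy $\|y\|_\infty^2\le LR^{-1}\|\nabla y\|^2$. Along a radial admissible pair for $y_0$ there is a time at which $\|y(t)\|_\infty=\frac14$. At that time $\mathcal E(y(t))\ge R/(32L)$. By \eqref{eq:energy}, $\frac d{dt}\mathcal E(y)\le\frac14\|u\|^2$. Hence
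\[
\|u\|_U^2\ge\frac R{8L}-4\mathcal E(y_0).
\]

\emph{Step 3: a cheaper pair.} Along a sequence $T\to\infty$ we have $\|\varphi_t(T)\|\to0$, and so $\varphi(T)\to y_0$ in $\mathcal D(\Delta)$. We build a pair $(\hat y,\hat u)$ from three pieces.
\begin{itemize}
\item Move linearly from $y_0$ to $\varphi(T)$ in unit time. For suitable $T$ this contributes at most $1$ to $\|\hat u\|_U^2$.
\item Follow $\varphi$ backward from time $T$ to time $1$, with the control $-2\varphi_t$. This contributes $4\mathcal E(\varphi(1))-4\mathcal E(\varphi(T))\le-4\mathcal E(y_0)$.
\item Follow $e^{t(\Delta-1)}\varphi(1)$, with the control $-\hat y-f(\hat y)$. This contributes at most $C\|\phi\|^2$.
\end{itemize}
Thus $\|\hat u\|_U^2\le C_*-4\mathcal E(y_0)$, with $C_*$ independent of $R$. Choose
\[
R>8L(C_*+1),\qquad\eta\ge\|\hat u\|_{L^\infty(I;\U)},\qquad\alpha\ge\|\hat y\|^2_{L^2(I;Y)} .
\]
Then $(\hat y,\hat u)$ is admissible, and it costs less than every radial pair.

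So no optimal pair is radial, and rotation produces two distinct optimal triples for $y_0$. By Lemma \ref{lem:cauchy} their adjoint states differ at $t=0$. Both satisfy \eqref{eq:upper}, which rules out G\^ateaux differentiability.
\end{proof}

By Theorem \ref{thm:main}, each of these optimal trajectories nevertheless lies in $\Reg$ for all $t>0$.

\end{document}
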